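# How Far Is Isomerism from Identifiability? A Sharp Answer under Uniform Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The isomeric condition of Liu, Liu and Yuan says that every column of a partially observed matrix could be restored if the column space were known, and every row if the row space were known. The condition is necessary for the matrix to be the unique completion of lowest rank. We ask how much further sampling is needed once it holds.

Let the entries of a fixed $m\times n$ matrix of rank $r$ be drawn uniformly with replacement, and put $n_2=\min(m,n)$. We assume neither incoherence nor genericity, and the field is arbitrary. If $r\le c\log n_2/\log\log n_2$ for a small absolute constant $c$, then, with probability tending to one as $n_2\to\infty$, the very entry that makes the matrix isomeric also identifies it. At every rank, the median number of draws needed for identification is at most
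$$O\Big(1+\frac{r\log r}{r+\log n_2}\Big)$$
times the median number needed for isomerism. Real $n\times n$ examples with $r\le n/2$ show that both the rank limit and this factor are optimal up to constants. The results concern uniqueness, not efficient algorithms.

## 1 Introduction

Matrix completion seeks to restore a low-rank matrix $L_0$ from some of its entries. Liu, Liu and Yuan [1] introduced a hypothesis for this task, the *isomeric condition*: the rows observed in any one column span the row space of $L_0$, and the same holds for $L_0^T$. They showed that it follows from the usual assumptions of low rank, incoherence and uniform sampling. They also showed that it makes the exact solutions critical points of two bilinear programs.

Isomerism is necessary for $L_0$ to be identifiable, but for a badly placed sample it is not sufficient [2]. Indeed, it describes a much easier task, in which both subspaces are given and only $m+n$ separate linear systems remain. This suggests measuring what it costs not to know the subspaces.

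**Problem 1.1.** Fix an arbitrary matrix $L_0$ of rank $r$ and reveal its entries uniformly at random. Once $L_0$ has become isomeric, how much longer must we sample before no other matrix of rank at most $r$ fits the observations?

The existing theories address two different questions.

The first is the worst case over an incoherence class. For real $n\times n$ matrices of coherence $\mu$, a long line of work [3, 4, 5] has recently reached the optimal order $\mu rn\log n$ [6, 7]. Yan et al. [7] also prove identifiability at this order over every field, with $\mu$ replaced by a coherence defined through supports. The matching lower bound comes from block matrices on which isomerism fails [4]. Other matrices of the same coherence become isomeric much earlier, and these bounds do not say whether they also become identifiable earlier.

The second is the behavior of generic matrices [8]. Garamvölgyi et al. [9] obtain the sharp threshold for generic matrices of fixed rank. In the related problem of graph rigidity, Lew et al. [10] prove that generic rigidity in fixed dimension appears exactly when the minimum degree permits it. Peled and Peleg [11] treat growing dimension. Genericity, however, excludes the repeated rows, zero blocks and other dependencies that isomerism is designed to accommodate.

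We compare the two properties for each individual matrix. The contributions are as follows.

- Up to rank $c\log n_2/\log\log n_2$, isomerism and identifiability begin at the same observation with high probability. Their common threshold has an explicit formula (Theorem 3.1).
- At every rank, the ratio of their median sample sizes is $O(1+r\log r/(r+\log n_2))$. The underlying estimate recovers the order of the identifiability bound in [7] and can be smaller by an unbounded factor (Theorem 3.2).
- Both statements are sharp up to constants for real square matrices with $r\le n/2$, when samples are counted with replacement (Theorem 3.3). In particular, no constant multiple of the isomeric sample size suffices for all matrices.

The proofs use several earlier ideas. Yan et al. [7] combine the deletion of rows and columns with the zero-pattern bound of [14]. Describing a low-rank matrix through sparse row and column bases comes from work on the minrank of random graphs [12, 13]. We add double sampling, as in [15], and an expansion argument that confines the errors of *all* competing completions to one small set. This replaces $\log n$ by $\log r$ in the nonlinear part of the problem and leaves the rest to isomerism. Our lower bound perturbs the clique-cover completion of the identity matrix, which is familiar from index coding [16].

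## 2 Notations

Throughout, $\mathbb F$ is a field and $L_0\in\mathbb F^{m\times n}$ is a fixed matrix of rank $r\ge1$. We write $[m]=\{1,\dots,m\}$, $n_1=\max(m,n)$ and $n_2=\min(m,n)$, and we assume $n_2\ge2$. The submatrix of $M$ on rows $A$ and columns $B$ is $[M]_{A,B}$. For $\Omega\subseteq[m]\times[n]$, put
$$\Omega_i=\{j:(i,j)\in\Omega\},\qquad \Omega^j=\{i:(i,j)\in\Omega\}.$$
Logarithms are natural, and $\triangle$ denotes symmetric difference. The letters $c,C$, with or without subscripts, denote positive absolute constants. In particular they do not depend on $\mathbb F$.

Fix a factorization $[L_0]_{ij}=u_i^Tv_j$ with $u_i,v_j\in\mathbb F^r$. A set of rows is *spanning* if its vectors $u_i$ span $\mathbb F^r$. It is a *basis* if it also has exactly $r$ elements. The same terms apply to columns, using the $v_j$. A *completion* is a matrix of rank at most $r$ that agrees with $L_0$ on $\Omega$.

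## 3 Isomeric Condition and Identifiability

### 3.1 Definitions

**Definition 3.1** ([1]). $L_0$ is *$k$-isomeric* if every set of $k$ rows is spanning. It is *$\Omega/\Omega^T$-isomeric* if all the sets $\Omega^j$ and $\Omega_i$ are spanning.

**Definition 3.2.** $\Omega$ *identifies* $L_0$ if $L_0$ is the only completion.

If $\Omega^j$ is not spanning, we obtain another completion by adding to $v_j$ a nonzero vector annihilated by all $u_i$ with $i\in\Omega^j$. The same applies to rows. Thus identifiability implies isomerism, as shown in [2].

To compare the two properties, give each position an independent Poisson clock of rate one. Let $\Omega(t)$ consist of the positions whose clocks have rung by time $t$. This is uniform sampling with replacement, with $mnt$ draws in expectation. At a fixed time it is the Bernoulli model with probability $1-e^{-t}$.

**Definition 3.3.** Let $\tau_{\rm iso}$ be the first time at which $L_0$ is $\Omega(t)/\Omega(t)^T$-isomeric. Let $\tau_{\rm id}\ge\tau_{\rm iso}$ be the first time at which $\Omega(t)$ identifies $L_0$. Their medians are denoted by $t_{\rm iso}$ and $t_{\rm id}$.

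Three parameters of $L_0$ will appear.

- $d_U$ is the least number of nonzero coordinates of a nonzero vector in the column space. Equivalently, $m-d_U+1$ is the least $k$ for which $L_0$ is $k$-isomeric.
- $d_V$ is the same quantity for the row space. We put $d=\min(d_U,d_V)$.
- $b\ge1$ is the largest integer such that $L_0$ has $b$ disjoint row bases and $b$ disjoint column bases.

### 3.2 Results

#### 3.2.1 Small Rank

At small rank, not knowing the subspaces costs no additional observation.

**Theorem 3.1.** There is an absolute constant $c>0$ with the following property. Along any sequence of matrices, over any fields, with $n_2\to\infty$ and $r\log(2r)\le c\log n_2$,
$$\Pr(\tau_{\rm id}=\tau_{\rm iso})\to1 .$$
Moreover, $\tau_{\rm id}/t_*\to1$ in probability, where
$$t_*=\max\Big(\frac{\log n}{d_U},\ \frac{\log m}{d_V}\Big).$$

The event $\tau_{\rm id}=\tau_{\rm iso}$ depends only on the order in which the positions first appear. The first conclusion therefore also holds for sampling without replacement.

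The theorem has a consequence for the bilinear programs of [1] with inner dimension $r$. Under its hypotheses, with high probability, every feasible pair $(A,X)$ satisfies $AX=L_0$ from the moment isomerism holds.

#### 3.2.2 Arbitrary Rank

Define
$$\Gamma(r,n)=1+\frac{r\log r}{r+\log n}.$$

**Theorem 3.2.** There are absolute constants $c,C>0$ such that, for every $L_0$ and every
$$t\ge C\Big(t_{\rm iso}+\frac{\log(2r)}{b}\Big),$$
we have $\Pr(\tau_{\rm id}>t)\le e^{-cbt}+n_2^{-3}<1/2$. Furthermore,
$$t_{\rm iso}\le t_{\rm id}\le 9C\,\Gamma(r,n_2)\,t_{\rm iso}.$$

**Corollary 3.1.** Every $L_0$ satisfies
$$t_{\rm id}=O\Big(\min\Big\{\frac{\log n_1}{b},\ \frac{r\log(2r)+\log n_1}{d}\Big\}\Big).$$

By Edmonds' theorem (Lemma 5.3), $b$ is the integer part of the smallest ratio $|\operatorname{supp}D|/\dim D$ over nonzero subspaces $D$ of the column or row space. This ratio underlies the support coherence of [7], and it is at least $n/(\mu r)$ for a real $n\times n$ matrix of coherence $\mu$. The first bound thus recovers the order $\mu rn\log n$.

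The second bound can be much smaller. If an $n\times n$ matrix and its transpose are $\lceil n/2\rceil$-isomeric, then a median of $O(n(r\log(2r)+\log n))$ draws identifies it, over any field.

#### 3.2.3 Sharpness

**Theorem 3.3.** Let $r\ge100$ and $k\ge1$ be integers, put $s=r+\lfloor r/10\rfloor$, and let $n\ge sk$. There is a real $n\times n$ matrix of rank $r$ such that
$$\Pr\Big(\tau_{\rm iso}\le\frac{10}{k}\Big(1+\frac{2\log n}{r}\Big)\Big)\ge1-\frac2n,
\qquad
\Pr\Big(\tau_{\rm id}>\frac{\log r}{4k^2}\Big)\ge1-e^{-r}.$$
Its nonzero singular values are equal. When $n=sk$, its coherence is at most $1.1$.

Taking $k=1$ completes the answer to Problem 1.1.

**Corollary 3.2.** For $1\le r\le n/2$, the supremum of $t_{\rm id}/t_{\rm iso}$ over real $n\times n$ matrices of rank $r$ lies between two absolute constant multiples of $\Gamma(r,n)$. If also $r\log r\ge160\log n$ and $n\to\infty$, there are such matrices with $\Pr(\tau_{\rm id}=\tau_{\rm iso})\to0$.

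The worst-case ratio therefore has three regimes, whose boundaries hold up to constants.

| Rank | Worst-case $t_{\rm id}/t_{\rm iso}$ |
|---|---|
| $r\le c\log n/\log\log n$ | $1+o(1)$ |
| $\log n/\log\log n\lesssim r\le\log n$ | $\Theta(r\log r/\log n)$ |
| $\log n\le r\le n/2$ | $\Theta(\log r)$ |

The examples with $k=1$ are sampled densely, so many draws are repetitions. An unbounded gap remains when only distinct entries are counted. Take $k=\lfloor\sqrt{\log r}/5\rfloor$ and $n=sk$, and let $r\to\infty$. With high probability, the resulting matrix of coherence at most $1.1$ is isomeric after a fraction $O(1/\sqrt{\log r})$ of its entries has been seen. It is still unidentified after $99\%$ of them have been seen.

## 4 Conclusion and Future Work

Under uniform sampling, isomerism is with high probability the only obstruction to identifiability up to rank of order $\log n_2/\log\log n_2$. At higher rank it determines the number of draws up to the factor $\Gamma$, which cannot be improved in general.

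Two questions remain. If only distinct entries are counted, our bounds place the largest ratio at rank $r$, over all matrix sizes, between the orders $\sqrt{\log r}$ and $\log r$. We have not determined it. We also give no efficient algorithm that attains the sample sizes above.

## 5 Mathematical Proofs

### 5.1 Basic Lemmas

We say that a finite family of vectors in $\mathbb F^r$ has *distance at least $\delta$* if every linear hyperplane omits at least $\delta$ of its members. Thus $(u_i)$ and $(v_j)$ have distances at least $d_U$ and $d_V$, respectively.

The first two lemmas use standard arguments; compare [18] and [19].

**Lemma 5.1.** Select each member of a finite family in $\mathbb F^r$ independently with probability $1-e^{-t}$. Let $q$ be the probability that the selected vectors do not span $\mathbb F^r$.

1. If the family contains $a$ disjoint bases, then $q\le re^{-at}$.
2. If it has distance at least $\delta>0$, then $q\le\theta^{-r}e^{-(1-\theta)\delta t}$ for all $0<\theta<1$.

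*Proof.* For the first claim, expose the bases one at a time. If the current span has codimension $x$, the next basis contains $x$ vectors that are independent modulo that span. Each is missed with probability $e^{-t}$. The expected final codimension is therefore at most $re^{-at}$.

For the second claim, select the vectors by Poisson clocks. As long as their span is proper, its dimension increases at rate at least $\delta$. The spanning time is thus stochastically dominated by a sum $T$ of $r$ independent exponential variables of rate $\delta$. Apply Markov's inequality with $\mathbb Ee^{(1-\theta)\delta T}=\theta^{-r}$. ∎

**Lemma 5.2.** Let a family have distance at least $\delta$, a positive integer. Then it contains at least $\delta/r$ disjoint bases. It also contains a subfamily of at most $r\delta$ vectors with distance at least $\delta$. In particular, $b\ge d/r$.

*Proof.* The family still spans after fewer than $\delta$ deletions, so we can extract $\lceil\delta/r\rceil$ bases in succession.

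For the second claim, successively remove maximal independent sets $D_1,\dots,D_\delta$ from the family, and let $D$ be their union. Fix a hyperplane. If every vector outside it belongs to $D$, there is nothing to prove. Otherwise, some vector outside it was never removed. That vector lies in the span of each $D_k$, so each $D_k$ has a member outside the hyperplane. ∎

We also use two published results.

**Lemma 5.3.**

1. (Edmonds [17].) A finite family $E$ spanning $\mathbb F^r$ contains $a$ disjoint bases if and only if $|E\setminus X|\ge a(r-\operatorname{rank}X)$ for all $X\subseteq E$.
2. (Rónyai, Babai and Ganapathy [14].) Let $g_1,\dots,g_M$ be polynomials of degree at most $D$ in $v$ variables over a field $\mathbb F$. As $\xi$ ranges over $\mathbb F^v$, the set $\{i:g_i(\xi)\ne0\}$ takes at most $\binom{MD+v}{v}$ values.

### 5.2 Critical Lemmas

Let $A\subseteq[m]$ and $B\subseteq[n]$. We say that $\Omega$ *pins* $(A,B)$ if every completion $L$ has a factorization $[L]_{ij}=(u_i')^Tv_j'$ in $\mathbb F^r$ with
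$$u_i'=u_i\ \ (i\in A),\qquad v_j'=v_j\ \ (j\in B).$$
If $([m],[n])$ is pinned, then $L_0$ is identified. Pinning obeys the following rule and its counterpart for columns:
$$(A,B)\text{ is pinned and }\Omega_i\cap B\text{ is spanning}\ \Longrightarrow\ (A\cup\{i\},B)\text{ is pinned}.\tag{1}$$
Indeed, $(u_i'-u_i)^Tv_j=0$ for all $j\in\Omega_i\cap B$.

Fix disjoint row bases $I_1,\dots,I_b$ and disjoint column bases $J_1,\dots,J_b$. Denote their unions by $\mathcal R$ and $\mathcal C$, so that $|\mathcal R|=|\mathcal C|=br$. We first pin most of the block $\mathcal R\times\mathcal C$. The next lemma shows that, after trimming, a competitor with $w$ disagreements is described by $O(w/b)$ parameters.

**Lemma 5.4.** Let $L$ be any matrix of rank at most $r$ on $\mathcal R\times\mathcal C$. There are $A\subseteq\mathcal R$ and $B\subseteq\mathcal C$ such that, with
$$S=\{(i,j)\in A\times B:[L]_{ij}\ne[L_0]_{ij}\},\qquad w=|S|,\qquad z=|\mathcal R\setminus A|+|\mathcal C\setminus B|,$$
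the following hold.

1. $z\le w/b$.
2. There are $k,l\in[b]$, $I\subseteq A$ and $J\subseteq B$ such that $[L]_{I,J}$ is nonsingular of order $\operatorname{rank}[L]_{A,B}$, and
$$|I\triangle I_k|\le\frac{6w}b,\qquad |J\triangle J_l|\le\frac{6w}b,\qquad \big|S\cap\big((I\times B)\cup(A\times J)\big)\big|\le\frac{4w}b .$$
3. Either $w=0$ or $w\ge b/6$.

*Proof.* Choose $(A,B)$ to minimize $\operatorname{rank}[L]_{A,B}+2z/b$, and put $\rho=\operatorname{rank}[L]_{A,B}$. Comparison with the whole block gives $\rho\le r-2z/b$. Since every $[L_0]_{I_k,J_l}$ is nonsingular,
$$\rho\ge r-|I_k\setminus A|-|J_l\setminus B|-|S\cap(I_k\times J_l)|.$$
Averaging over $k$ and $l$ gives $\rho\ge r-z/b-w/b^2$. The two bounds on $\rho$ prove the first claim.

Define the *weight* of a row or column to be the number of positions of $S$ in it. Order the rows of $[L]_{A,B}$ by increasing weight, and select a basis $I'$ of their span greedily. By minimality, deleting $y$ rows from $A$ lowers the rank by at most $2y/b$. Hence $I'$ contains at most $2y/b$ of the last $y$ rows. Apply this to the rows of weight at least $a$, and sum over $a\ge1$. It follows that $I'$ has total weight at most $2w/b$. In the same way, $[L]_{A,B}$ has a column basis $J'$ of total weight at most $2w/b$.

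Call a row or column of the block *dirty* if it was deleted or has positive weight. There are at most $z+2w\le3w$ of them. We can therefore choose $k,l$ so that $I_k$ and $J_l$ together contain at most $3w/b$ dirty members. Removing these from $[L_0]_{I_k,J_l}$ leaves a matrix of rank at least $r-3w/b$, on which $L=L_0$.

Consequently, $I_k\cap A$ contains a set $I^\circ$ of at least $r-3w/b$ rows that have weight zero and are independent in $[L]_{A,B}$. Extend $I^\circ$ to a row basis $I$ of $[L]_{A,B}$ using members of $I'$. Since $\rho\le r$, we add at most $3w/b$ rows. Thus $|I\triangle I_k|\le6w/b$, and $I$ has weight at most $2w/b$. Construct $J$ likewise. A row basis and a column basis meet in a nonsingular submatrix, so the second claim follows. Moreover,
$$[L]_{A,B}=[L]_{A,J}\,([L]_{I,J})^{-1}\,[L]_{I,B}.\tag{2}$$

Finally, suppose that $w<b/6$. Then $z=0$, $I=I_k$, $J=J_l$, and $L=L_0$ on the rows $I$ and the columns $J$. Formula (2) also holds for $L_0$, so $w=0$. ∎

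For each $L$, fix one choice of the objects in Lemma 5.4. In the next two lemmas, put
$$\kappa=bt,\qquad\sigma=e^{-\kappa/1400},$$
and assume $\kappa\ge C_1\log(2r)$. We take $C_1$ large enough that this implies
$$\kappa\ge100,\qquad\sigma^{-1/2}\ge100\kappa^2r^3.\tag{3}$$

**Lemma 5.5.** With probability at least $1-\sigma$, every matrix $L$ of rank at most $r$ on the block that agrees with $L_0$ on $\Omega(t)\cap(\mathcal R\times\mathcal C)$ has $w<\sigma^2b^2$.

*Proof.* Fix a positive integer $x\ge\sigma^2b$. Let $\mathcal S_x$ be the family of all sets $S$ arising in Lemma 5.4 with $\lceil w/b\rceil=x$. This family is finite and does not depend on the sample. By the third claim of that lemma, its members have size at least $bx/6$. Let $E_x$ be the event that some member of $\mathcal S_x$ is disjoint from $\Omega(t)$.

*Counting descriptions.* Associate with $L$ the *template* $(k,l,A,B,I,J,Z)$, where $Z$ is the part of $S$ on the cross $(I\times B)\cup(A\times J)$. Given $k$ and $l$, a template is specified by three sets:

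- the deleted rows and columns, at most $x$ in number;
- the two symmetric differences, of total size at most $12x$;
- the set $Z$, of size at most $4x$.

Each is chosen from a ground set of size at most $2br^2$. For $y\ge x$, such a ground set has at most
$$\big(e(1+2br^2/y)\big)^y\le(9r^2\sigma^{-2})^y\le\sigma^{-3y}$$
subsets of size at most $y$. Also $b\le x\sigma^{-2}\le\sigma^{-3x}$. There are therefore at most $b^2\sigma^{-51x}\le\sigma^{-57x}$ templates.

Fix a template. Regard the entries of $L$ on $Z$ as variables; its other entries on the cross equal those of $L_0$. For $(i,j)\in A\times B$, define
$$g_{ij}=\det\begin{bmatrix}[L]_{I,J}&[L]_{I,j}\\ [L]_{i,J}&[L_0]_{ij}\end{bmatrix}.$$
This is a polynomial of degree at most $2r$ in at most $4x$ variables. For a matrix $L$ with the given template, (2) shows that
$$g_{ij}=\det([L]_{I,J})\,\big([L_0]_{ij}-[L]_{ij}\big).$$
So $S$ is exactly the set of positions where $g_{ij}\ne0$. By Lemma 5.3, the members of $\mathcal S_x$ have at most
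$$\sigma^{-57x}\binom{2rM+4x}{4x}\tag{4}$$
distinct intersections with any given set of at most $M$ positions.

*Double sampling.* On $E_x$, choose a witness $S$ using only the clocks up to time $t$. Its number of rings in $(t,2t]$ is Poisson with mean at least $\kappa x/6\ge8$. By Chebyshev's inequality, this number is at least $\kappa x/12$ with probability at least $1/2$.

Now condition instead on the number of rings during $[0,2t]$ at each position of the block. Their total $M$ is Poisson with mean $2\kappa br^2$. Each ring independently lies in $(t,2t]$ with probability $1/2$. A fixed set with at least $\kappa x/12$ rings has all of them in that interval with probability at most $2^{-\kappa x/12}$. A union bound over the intersections counted in (4) gives
$$\Pr(E_x)\le2\,\sigma^{-57x}\,2^{-\kappa x/12}\;\mathbb E\binom{2rM+4x}{4x}.$$

Use $\binom Ny\le\theta^{-y}e^{\theta N}$ with $\theta=\sigma^3$. Since $e^{2r\theta}-1\le4r\theta$ and $\sigma^2b\le x$, condition (3) yields
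$$\mathbb E\binom{2rM+4x}{4x}\le\sigma^{-12x}\exp\big(4x\sigma^3+8\kappa br^3\sigma^3\big)\le\sigma^{-12x}e^{2x}\le\sigma^{-13x}.$$
Also $2^{-\kappa/12}\le\sigma^{80}$. Hence $\Pr(E_x)\le2\sigma^{10x}$, and the sum over $x$ is at most $\sigma$. A matrix that fits the sample and has $w\ge\sigma^2b^2$ would cause one of these events. ∎

Each completion is now nearly correct on the block, but different completions could be wrong in different places. The next lemma finds one exceptional set for all of them.

**Lemma 5.6.** With probability at least $1-\sigma^{1/2}$, the sample $\Omega(t)$ pins a pair $(A_0,B_0)$ such that $A_0$ contains at least $b/2$ of the bases $I_k$ and $B_0$ contains at least $b/2$ of the bases $J_l$.

*Proof.* Put $h=4r\sigma b$, so that $h\le b/2$. Suppose that the event of Lemma 5.5 holds. Let $L$ be a completion, and apply Lemma 5.4 to its restriction to the block.

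Fewer than $\sigma b$ rows have weight greater than $\sigma b$. The remaining rows of $[L-L_0]_{A,B}$ are spanned by at most $2r$ of their own members, so together they are supported on at most $2r\sigma b$ columns. Since $z<\sigma^2b$, we obtain $L=L_0$ on a rectangle $A'\times B'$ that omits at most $h$ rows and columns of the block in total.

As $h<b$, this rectangle contains some $I_k\times J_l$. Factor $L$ in $\mathbb F^r$. Its submatrix on $I_k\times J_l$ is nonsingular, so a change of basis gives $u_i'=u_i$ on $I_k$. It follows that $v_j'=v_j$ on $B'$, and then that $u_i'=u_i$ on $A'$. Let $W(L)$ be the set of rows and columns of the block at which this factorization differs from that of $L_0$. Then $|W(L)|\le h$.

It suffices to show that the union $W$ of all the sets $W(L)$ also has size at most $h$. Indeed, $(\mathcal R\setminus W,\mathcal C\setminus W)$ is pinned and then contains the required bases. If $h<1$, this is immediate. Assume $h\ge1$, which implies $b\ge5$.

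View the observed positions of the block as the edges of a bipartite graph on $\mathcal R\sqcup\mathcal C$. We need two properties of this graph.

*Few fragile vertices.* Split the column bases into five groups of at least $b/10$ bases each, and do the same for the row bases. Call a vertex *fragile* if its neighbors in one of the five opposite groups are not spanning. By Lemma 5.1, this has probability at most $5re^{-\kappa/10}=5r\sigma^{140}$. The set $F$ of fragile vertices therefore satisfies
$$\Pr(|F|>h/5)\le 50br^2\sigma^{140}/h\le\sigma .$$

*No small dense set.* The probability that some set of $y$ vertices, with $1\le y\le2h$, spans at least $2y$ edges is at most
$$\sum_{1\le y\le2h}\binom{2br}{y}\binom{\lfloor y^2/4\rfloor}{2y}t^{2y}
\le\sum_{1\le y\le2h}\Big(\frac{r\kappa^2y}{b}\Big)^y
\le\sum_{y\ge1}(8r^2\kappa^2\sigma)^y\le\frac{\sigma^{1/2}}6 .$$

Exclude both events. Together with Lemma 5.5, the total failure probability is at most $2\sigma+\sigma^{1/2}/6\le\sigma^{1/2}$.

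Call a vertex set $Y$ *closed* if each nonfragile member has at least five neighbors in $Y$. Every $W(L)$ is closed. To see this, take a nonfragile row $i\in W(L)$. For each neighbor $j\notin W(L)$, the vector $v_j$ is annihilated by $u_i'-u_i\ne0$. Those neighbors are therefore not spanning, and each of the five groups must contain a neighbor in $W(L)$. Columns are treated in the same way.

A nonempty closed set with $|Y|\le2h$ spans at least $\frac52(|Y|-|F|)$ edges and fewer than $2|Y|$ edges. Hence $|Y|<5|F|\le h$. Unions of closed sets are closed, so the union of two closed sets of size at most $h$ again has size at most $h$. There are only finitely many distinct sets $W(L)$, and induction gives $|W|\le h$. ∎

We now pass from the block to the whole matrix.

**Lemma 5.7.** Put $c_0=1/5600$. There is an absolute constant $C_0$ such that the following holds whenever $bt\ge C_0\log(2r)$. With $\eta=e^{-c_0bt}\le1/4$, there is an event $G$ of probability at least $1-\eta$, determined by the clocks up to time $t/2$. On $G$ there are sets $A\subseteq[m]$ and $B\subseteq[n]$, determined by the clocks up to time $t$, such that:

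1. $\Omega(t)$ pins $(A,B)$.
2. Given the clocks up to time $t/2$, the events $\{i\in A\}$, $i\in[m]$, are independent and each has probability at least $1-\eta$. The same holds for the events $\{j\in B\}$.

*Proof.* Let $G$ be the event of Lemma 5.6 at time $t/2$. Let $A$ consist of the rows $i$ for which the columns $j\in B_0$ with a ring at $(i,j)$ during $(t/2,t]$ are spanning. Define $B$ symmetrically using $A_0$. Rule (1) proves the first claim.

Different rows use different clocks. By Lemma 5.1, each row fails with conditional probability at most $re^{-bt/4}$, which is at most $\eta$ when $C_0$ is large. The same applies to columns. ∎

### 5.3 Proof to Theorem 3.1

*Proof.* By transposition, assume $m\le n$. The rank hypothesis implies $r=o(\log m)$.

*The isomeric threshold.* Fix $0<\varepsilon<1$. Suppose that $t_*=\log n/d_U$, and take a vector in the column space with exactly $d_U$ nonzero coordinates. Every spanning set of rows meets its support. At time $(1-\varepsilon)t_*$, each column independently misses this support with probability $n^{-1+\varepsilon}$. Thus
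$$\Pr\big(\tau_{\rm iso}\le(1-\varepsilon)t_*\big)\le e^{-n^\varepsilon}.$$
The case $t_*=\log m/d_V$ is symmetric. In the other direction, Lemma 5.1 with $\theta=\varepsilon/4$ gives
$$\Pr\big(\tau_{\rm iso}>(1+\varepsilon)t_*\big)\le(4/\varepsilon)^r\big(n^{-\varepsilon/2}+m^{-\varepsilon/2}\big)\to0 .$$
Hence $\tau_{\rm iso}/t_*\to1$ in probability.

*An early pinned pair.* By Lemma 5.2, $bt_*\ge(\log m)/r$. This quantity tends to infinity and is at least $\log(2r)/c$. For $c$ small enough, Lemma 5.7 therefore applies at time $t_*/10$, with $r\eta\le\eta^{1/2}\to0$. Let $(A,B)$ be the resulting pair.

By Lemma 5.2, fix a set $D_U$ of at most $rd_U$ rows with distance at least $d_U$. Fix a set $D_V$ of columns in the same way. By Markov's inequality, on $G$ we have $|D_U\setminus A|\le d_U/10$ and $|D_V\setminus B|\le d_V/10$, except with probability at most $20r\eta$. Thus, with probability tending to one, the pinned sets
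$$A_1=A\cap D_U,\qquad B_1=B\cap D_V$$
have distances at least $0.9d_U$ and $0.9d_V$. Condition on a history up to time $t_*/10$ for which this holds.

*Late rows and columns.* Call row $i$ *late* if the columns $j\in B_1$ with a ring at $(i,j)$ during $(0.1t_*,0.9t_*]$ are not spanning. Define late columns using $A_1$. By (1), the rows and columns that are not late form a pair pinned by $\Omega(0.9t_*)$. Lemma 5.1 with $\theta=0.01$ shows that a given row is late with probability at most
$$100^rm^{-0.7}\le m^{-0.6}$$
when $m$ is large.

For each row $i$, follow its observations from time zero. Let $K_i$ consist of the $r$ columns at which the span of the observed vectors $v_j$ increases. This basis depends only on the clocks of row $i$, and all positions in $\{i\}\times K_i$ have been observed by time $\tau_{\rm iso}$. We claim that, with probability tending to one, no late row $i$ has a late column in $K_i$.

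Call $i$ *exceptional* if $d_U<100$ and $i\in D_U$. There are at most $100r$ exceptional rows, so the probability that any of them is late is at most $100rm^{-0.6}$.

For every other $i$, the set $A_1\setminus\{i\}$ has distance at least $0.89d_U$. Condition further on all the clocks of row $i$. This determines $K_i$ and whether $i$ is late. If $j\in K_i$ is late, then the rows of $A_1\setminus\{i\}$ that ring in column $j$ during $(0.1t_*,0.9t_*]$ are not spanning. These rings are independent of the conditioning. Since $0.99\cdot0.89\cdot0.8>0.7$, Lemma 5.1 bounds the probability of this event by $100^rn^{-0.7}\le m^{-0.6}$.

The claim therefore fails with probability at most
$$100rm^{-0.6}+m\cdot m^{-0.6}\cdot rm^{-0.6}\to0 .$$

Suppose that the claim holds and that $\tau_{\rm iso}\ge0.9t_*$. At time $\tau_{\rm iso}$, every late row is observed on a basis of pinned columns, so (1) pins all rows. Every $\Omega^j$ is spanning at that time, so (1) then pins all columns. Hence $\tau_{\rm id}=\tau_{\rm iso}$ with probability tending to one. ∎

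### 5.4 Proof to Theorem 3.2 and Corollary 3.1

*Proof.* Let $f(a)$ be the probability that the rows observed in one column by time $a$ are not spanning. This function is nonincreasing, and independence of disjoint time intervals gives $f(a+a')\le f(a)f(a')$. Since the columns are independent, $(1-f(t_{\rm iso}))^n\ge1/2$. Consequently,
$$f(t_{\rm iso})\le1/n.\tag{5}$$

Take $C\ge\max(2C_0,20/c_0)$ and apply Lemma 5.7 at time $t/2$. It gives an event $G$ and a pair $(A,B)$, with $\eta=e^{-c_0bt/2}$. Condition on a history up to time $t/4$ for which $G$ holds.

Fix a column $j$, and consider the rows $i\in A$ with a ring at $(i,j)$ during $(t/2,t]$. Rows belong to this set independently, and each is absent with probability at most $\eta+(1-\eta)e^{-t/2}$. Put $y=e^{-c_0t/2}$. Then $e^{-t/2}\le y$ and $\eta\le\min(y,1/4)$, so
$$\eta+(1-\eta)e^{-t/2}\le\min\Big(2y,\ \frac{1+3y}4\Big)\le\sqrt y=e^{-c_0t/4}.$$
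The second inequality uses the first term when $y\le1/4$ and the second term otherwise.

By (5), this set of rows fails to be spanning with probability at most
$$f(c_0t/4)\le f(5t_{\rm iso})\le n^{-5}.$$
Rule (1) therefore pins all columns except with probability $n^{-4}$. Symmetrically, it pins all rows except with probability $m^{-4}$. Hence
$$\Pr(\tau_{\rm id}>t)\le e^{-c_0bt/2}+n_2^{-3}\le\tfrac14+\tfrac18,$$
which proves the first claim.

For the second claim, we bound $t_{\rm iso}$ from below. After transposing if necessary, there are no $b+1$ disjoint row bases. By Lemma 5.3, there are $Y\subseteq[m]$ and $1\le x\le r$ such that the rows outside $Y$ have rank $r-x$ and
$$|Y|<(b+1)x\le2bx.$$
Every spanning set contains at least $x$ members of $Y$. By Markov's inequality, $1-f(a)\le a|Y|/x\le2ba$, so $t_{\rm iso}\ge1/(4b)$. Also $f(a)\ge e^{-a|Y|}\ge e^{-2bra}$, so (5) gives $t_{\rm iso}\ge(\log n_2)/(2br)$. Together these imply
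$$t_{\rm iso}\ge\frac{r+\log n_2}{8br},\qquad\text{and hence}\qquad\frac{\log(2r)}b\le8\,\Gamma(r,n_2)\,t_{\rm iso}.$$
The first claim now gives $t_{\rm id}\le9C\,\Gamma(r,n_2)\,t_{\rm iso}$.

For Corollary 3.1, apply the two parts of Lemma 5.1, the second with $\theta=1/2$, and take a union bound over rows and columns. This gives $t_{\rm iso}=O((\log n_1)/b)$ and $t_{\rm iso}=O((r+\log n_1)/d)$. Substitute these into the first claim, and use $r\le n_1$ and $b\ge d/r$. ∎

### 5.5 Proof to Theorem 3.3 and Corollary 3.2

*Proof.* Put $\nu=\lfloor r/10\rfloor$, so that $s=r+\nu$. Let $\Pi$ be the orthogonal projection onto the column space of a real $s\times r$ Vandermonde matrix with distinct nodes. Any $r$ rows of $\Pi$ are independent, and $\mathrm I-\Pi$ has rank $\nu$. Define
$$L_0=\Pi\otimes\mathbf 1_k\mathbf 1_k^T,$$
padded with zeros to size $n\times n$. Its $r$ nonzero singular values all equal $k$. Its leverage scores are at most $1/k$, so its coherence is at most $n/(rk)$. This is at most $1.1$ when $n=sk$.

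*Isomerism.* The first $sk$ rows form $s$ groups of $k$ identical rows. A set of rows is spanning exactly when it meets at least $r$ groups. At time $t$, a given column therefore fails the isomeric condition with probability at most
$$2^se^{-tk(\nu+1)}\le e^{\,r-tkr/10}.$$
For $t=(10/k)(1+2\log n/r)$, the right side equals $n^{-2}$. Rows behave in the same way, and a union bound proves the first estimate.

*Identifiability.* Let $t=(\log r)/(4k^2)$. Form a graph on $[s]$ by joining distinct $a,a'$ when the two $k\times k$ blocks $(a,a')$ and $(a',a)$ are both entirely unobserved. Its edges are independent and have probability $e^{-2k^2t}=r^{-1/2}$.

If this graph has no matching with $2\nu+1$ edges, the vertices left uncovered by a maximal matching form an independent set of size at least $s-4\nu\ge0.7r$. Such a set contains at least $r^2/5$ pairs. Since $r\ge100$, the probability that one exists is at most
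$$2^s\exp(-r^{3/2}/5)\le e^{-r}.$$

Otherwise, let $H$ be the $s\times s$ adjacency matrix of a matching with $2\nu+1$ edges. Each edge turns a $2\times2$ identity block into an all-ones block, so $\mathrm I+H$ has rank $s-2\nu-1$. Since $\Pi+H=(\mathrm I+H)-(\mathrm I-\Pi)$,
$$\operatorname{rank}(\Pi+H)\le(s-2\nu-1)+\nu=r-1 .$$
The matrix $(\Pi+H)\otimes\mathbf 1_k\mathbf 1_k^T$, padded with zeros, agrees with $L_0$ on $\Omega(t)$ and has smaller rank. Thus $\tau_{\rm id}>t$, which proves Theorem 3.3.

The upper bound in Corollary 3.2 is Theorem 3.2. For the lower bound, note that $t_{\rm id}/t_{\rm iso}\ge1$ always, and that $\Gamma(r,n)<6$ when $r<100$. For $100\le r\le n/2$, Theorem 3.3 with $k=1$ gives
$$\frac{t_{\rm id}}{t_{\rm iso}}\ge\max\Big(1,\ \frac{r\log r}{80(r+\log n)}\Big)\ge\frac{\Gamma(r,n)}{81}.$$

Finally, suppose that $r\log r\ge160\log n$ and $n\to\infty$. Then $r\to\infty$, and eventually
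$$10\Big(1+\frac{2\log n}r\Big)\le10+\frac{\log r}8\le\frac{\log r}4 .$$
The same example therefore has $\tau_{\rm iso}<\tau_{\rm id}$ with probability at least $1-2/n-e^{-r}$, which tends to one. ∎
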